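# NECESSARY AND SUFFICIENT CONDITIONS FOR KERNEL DENSITY CONSISTENCY AND FOR LOCAL TIMES OF STATIONARY GAUSSIAN PROCESSES IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

## Summary

A capacity is constructed from the autocorrelation function of a real, mean-square continuous, stationary Gaussian process. Suppose the process is strong mixing and is observed continuously or at Poisson times. Then the capacity determines exactly which vanishing bandwidths make the density estimator $L_1$-consistent, for any bounded nonnegative kernel of compact support. Without mixing or further regularity assumptions, it also gives a necessary and sufficient condition for the process to have a local time. When that condition fails, the occupation measure is almost surely singular.

*Key words and phrases:* Gaussian process, density estimator, bandwidth, local time, capacity.

## 1. Introduction

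We assume throughout

**A1.1** $\{X_t;\ t\in R\}$ is a real, measurable, stationary Gaussian process with mean 0, variance 1 and continuous autocorrelation $\rho(t)=\int e^{\mathrm i\lambda t}dF(\lambda)\not\equiv1$.

**A1.2** $\psi$ is a bounded probability density with compact support, and $H=H_T\to0$ as $T\to\infty$.

The kernel estimator of the marginal density $f$ is

$$f_T(x)=(TH)^{-1}\int_0^T\psi\{(x-X_t)/H\}\,dt .$$

For discrete time series, Robinson [16] gave consistency conditions that trade serial dependence against bandwidth. He left their necessity open, and examined the trade-off through finite-sample variances in the Gaussian case. Closely spaced observations make this question delicate, because the variance can be dominated by rare paths. We determine the trade-off exactly for a continuous Gaussian record, and for Poisson sampling at any rate.

Letting $H\to0$ with $T$ fixed leads to a classical question. The process is said to have a *local time* if its occupation measures $\mu_T(E)=\int_0^T1(X_t\in E)dt$ are almost surely absolutely continuous. Which autocorrelation functions give a local time?

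The same quantity answers both questions. Define

$$\tau_k=8^k\int_0^\infty e^{-2^kt}\{1-\rho(t)\}dt=\int\frac{4^k\lambda^2}{4^k+\lambda^2}dF,\qquad L_k=\tau_k^{1/2},\qquad \delta_k=(\tau_k-\tau_{k-1})^{1/2}.$$

Put $Q_{jk}=Q_{kj}=(1-\tau_{j-1}/\tau_k)^{-1/2}$ for $j\le k$, and

$$\kappa_n(M)=\max_{x_1,\dots,x_n\ge0}\Big\{2\sum_kx_k-\sum_{j,k}Q_{jk}x_jx_k-M\sum_kL_kx_k^2\Big\}.\tag{1.1}$$

Write $n(H)=\lceil\log_2(1/H)\rceil$. Our main results are as follows.

* If $X$ is strong mixing, then $E\int|f_T-f|\to0$ if and only if $\kappa_{n(H)}(T)\to0$ (Theorem 5.1).
* Under A1.1 alone, $X$ has a local time if and only if $\sup_n\kappa_n(M)\to0$ as $M\to\infty$. Otherwise $\mu_T$ is almost surely singular (Theorem 6.1).

The reason is that the slopes of $X$ over lags $2^{-k}$ behave like a Brownian motion observed at the times $\tau_k$. The path revisits its current level when this motion is near zero.

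Two sufficient conditions for a local time are classical. One is differentiability. The other is Berman's [4] condition $\int_{0+}\{1-\rho(t)\}^{-1/2}dt<\infty$, which characterizes local times with finite expected squared $L_2$ norm; see [9], and [8], [13] for later accounts. Neither is necessary, and we know of no earlier characterization of existence itself in terms of $\rho$. A stationary Gaussian example without a local time is, as we recall it, due to Lifshits [14]. For related deterministic functions, see [1] on the martingale behaviour of slopes and [6] on singular occupation measures. Sufficient conditions for density estimation from continuous or sampled records are in [5], [7], [15]. Our use of capacity follows [3], and finiteness of additive functionals like that of Section 3 is studied in [11].

We do not treat vector processes or equally spaced sampling.

## 2. Spectral and Gaussian inequalities

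We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when the reverse also holds. In Sections 2 and 3 these constants are absolute. Let $X_t=\int e^{\mathrm i\lambda t}dZ(\lambda)$, let $\|\cdot\|$ be the norm of $L_2(F)$, and set

$$Y_u=X_u-X_0,\qquad y_u=e^{\mathrm i\lambda u}-1,\qquad z_k=\mathrm i\lambda1(|\lambda|\le2^k),\qquad V_k=\int z_k\,dZ,\qquad v_k=EV_k^2,$$

$$I_k=\{u:2^{-k-1}<|u|\le2^{-k}\},\qquad g_{jk}=(\tau_k-\tau_{j-1})^{-1/2}\quad(j\le k).$$

Thus $Q_{jk}=L_kg_{jk}$. Comparing integrands gives $\tau_k\le4\tau_{k-1}$ and

$$\delta_k^2=\int\frac{3\cdot4^k\lambda^4\,dF}{(4^k+\lambda^2)(4^k+4\lambda^2)}\asymp\int\min(4^{-k}\lambda^4,4^k)d F,\qquad \tfrac12\le\delta_{k+1}/\delta_k\le2,\tag{2.1}$$

$$|\tau_k-v_k|\lesssim\delta_k^2,\qquad \|y_u/u-z_k\|\lesssim\delta_k\quad(u\in I_k).\tag{2.2}$$

The $V_k$ have independent increments. By independent interpolation and continuation, construct a standard Brownian motion $B$, jointly Gaussian with $X$, such that $B(v_k)=V_k$. Put $S_k=B(\tau_k)$. For $j\le k$ and $\beta\ge1$,

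$$P(|S_j|\le\beta\delta_j,\ |S_k|\le\beta\delta_k)\lesssim\beta^2(\delta_j/L_j)\delta_kg_{jk}.\tag{2.3}$$

The even part $(Y_t+Y_{-t})/2$ is independent of the pair formed by $B$ and the odd part. Its variance is $b(t)^2=\int(1-\cos\lambda t)^2dF$. On $(2^{-j-1},2^{-j-1}+2^{-j-4}]$, both the maximum and the average of $b^2$ are $\asymp4^{-j}\delta_j^2$. So this interval has a subset $\mathcal T_j$ with

$$|\mathcal T_j|\asymp2^{-j},\qquad b(t)\gtrsim t\delta_j\quad(t\in\mathcal T_j).\tag{2.4}$$

A *box* is an event $\{|\xi_1|\le a_1,\dots,|\xi_d|\le a_d\}$ with the $\xi_i$ centred and jointly Gaussian. The Khatri–Šidák inequality ([10], [17]) states that $P(\mathcal C,|\xi|\le a)\ge P(\mathcal C)P(|\xi|\le a)$ for a box $\mathcal C$ and any further such variable $\xi$. (The positive correlation of centred windows noted in [16] is a special case.) Hence, for nondecreasing $\Phi\ge0$,

$$E[\Phi(|\xi|);\mathcal C]\le P(\mathcal C)E\Phi(|\xi|).\tag{2.5}$$

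Fix a sufficiently small absolute constant $c_0$. Call $i\ge j$ *smooth for $j$* if $\delta_ig_{ji}\le c_0$, and *rough for $j$* otherwise. Both $j$ and $j+1$ are rough for $j$. Put

$$s_j(u)=\delta_j|u|+\|y_u1(|\lambda|>2^j)\|.$$

LEMMA 2.1. *If $i$ is smooth for $j$, then $\int_{I_i}du/s_j(u)\lesssim g_{ji}$. Moreover*

$$\sum_{i\text{ rough for }j}\Big\{g_{ji}+\int_{I_i}\frac{du}{s_j(u)}\Big\}\lesssim\frac1{\delta_j}.$$

PROOF. On $I_i$ we have $s_j(u)^2\gtrsim u^2(\delta_j^2+v_i-v_j)$. By (2.2), $g_{ji}^{-2}\lesssim\delta_j^2+v_i-v_j+\delta_i^2$. For smooth $i$ the last term can be absorbed, which gives the first claim.

For any $i\ge j$, let $\bar s$ be the maximum of $s_j$ on $[0,2^{-i}]$. Averaging $s_j^2$ gives

$$4^i\bar s^2\gtrsim\delta_j^2+\int_{|\lambda|>2^j}\min(\lambda^2,4^i)dF\gtrsim g_{ji}^{-2}.$$

The function $s_j$ is even, continuous and subadditive. Translate the set $\{u\in[0,2^{-i}]:s_j(u)\le x\}$ by points of $[0,2^{-i}]$ at which $s_j=0,3x,6x,\dots$. The translates are disjoint, so the set has measure $\lesssim2^{-i}x/\bar s\lesssim xg_{ji}$. Since $s_j\ge2^{-i-1}\delta_j$ on $I_i$, summing over dyadic $x$ yields

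$$\int_{I_i}du/s_j(u)\lesssim g_{ji}\log\{2/(\delta_jg_{ji})\}.$$

Along the rough indices, $\delta_jg_{ji}$ decreases at least geometrically from 1. ∎

LEMMA 2.2. *Let $j$ be smooth for $k$, $t\in\mathcal T_j$, $0<|u|\le t/8$, $\beta\ge1$ and $\varepsilon,\varepsilon'>0$. Put $\pi_t=(\delta_k/L_k)(\varepsilon/t)g_{kj}$. Then*

$$P(|V_k|\le\beta\delta_k,\ |Y_t|\le\varepsilon)\lesssim\beta\pi_t,\tag{2.6}$$

$$P(|V_k|\le\beta\delta_k,\ |Y_t|\le\varepsilon,\ |Y_u|\le\varepsilon')\lesssim\beta\pi_t\varepsilon'/s_j(u),\tag{2.7}$$

$$P(|V_k|\le\delta_k/2,\ |Y_t|\le\varepsilon)\gtrsim\pi_t\qquad\text{if }\varepsilon/t\le\delta_k/4.\tag{2.8}$$

PROOF. For (2.8), apply the Khatri–Šidák inequality directly if $\tau_j\ge2\tau_k$. Otherwise apply it to $\{|V_k-Y_t/t|\le\delta_k/4,\ |Y_t|\le\varepsilon\}$, using $\operatorname{Var}(V_k-Y_t/t)\lesssim g_{kj}^{-2}$.

For the upper bounds, replace $V_k$ by $V_k+\delta_k\zeta$, with $\zeta$ an independent standard normal variable, and double $\beta$. This costs a constant factor. The new variable has variance $\asymp L_k^2$. It remains to bound the two subsequent conditional variances from below.

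Let $\|\cdot\|_j$ be the norm restricted to $|\lambda|\le2^j$. We claim that for all real $c,c'$,

$$\|cy_t/t-c'z_k\|_j^2+c'^2\delta_k^2\gtrsim c^2g_{kj}^{-2}.\tag{2.9}$$

Take $c=1$. The frequencies $2^k<|\lambda|\le2^j$ contribute $\gtrsim v_j-v_k$. If $|c'|\le1/2$, the lower frequencies contribute $\gtrsim v_k$. Otherwise $c'^2\delta_k^2\ge\delta_k^2/4$. By (2.2),

$$g_{kj}^{-2}\lesssim v_j-v_k+\min(v_k,\delta_k^2)+\delta_j^2,$$

and smoothness absorbs the last term. This proves (2.9), and so (2.6).

For (2.7) we must show that $e\gtrsim s_j(u)/|u|$ for all $c,c'$, where

$$e^2=\|y_u/u-cy_t/t-c'z_k\|^2+c'^2\delta_k^2 .$$

Since $\|y_u/u-y_t/t\|_j\lesssim\delta_j$, (2.9) gives

$$|1-c|\lesssim c_0(1+e/\delta_j).\tag{2.10}$$

Suppose $e\le\delta_j$, so that $|1-c|\le1/2$. Then, for every $\lambda$,

$$|y_u/u-cy_t/t-c'z_k|\gtrsim(1-\cos\lambda t)/t.\tag{2.11}$$

If $u<0$ or $|\lambda|\le2^k$, this follows by taking real parts. In the remaining case $z_k=0$. The point $w=cy_t/t$ lies on the circle $|w+r|=r$ with $r=c/t$, and $y_u/u$ lies on the corresponding circle of radius $R=1/u\ge2r$. As $|w+R|^2=R^2-2(R-r)|\operatorname{Re}w|$, the two points are at least $R-|w+R|\ge|\operatorname{Re}w|/2$ apart. This proves (2.11).

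By (2.4), therefore, $e\gtrsim\delta_j$ in all cases, and (2.10) gives $|c|\lesssim e/\delta_j$. Restricting to $|\lambda|>2^j$ now gives $s_j(u)/|u|\lesssim\delta_j+e+|c|\delta_j\lesssim e$. ∎

## 3. A Brownian functional

Let $\ell$ be the local time measure of $B$ at zero, normalized by $E\ell(dv)=(2\pi v)^{-1/2}dv$. Put

$$J_k=[\tau_{k-1},\tau_k),\qquad A_n=\sum_{k=1}^n\delta_k^{-2}\ell(J_k).$$

The $k$th term has mean $\asymp1/L_k$. We write $P_s$ and $E_s$ for Brownian motion started from zero at time $s$.

Given a bounded $m\ge0$ of compact support, define

$$q(y,s)=E\Big[\exp\Big(-\int_s^\infty m\,d\ell\Big)\Big|B(s)=y\Big],\qquad p=1-q,\qquad\nu(dv)=q(0,v)m(v)dv.$$

Differentiating the exponential in its lower limit and using the Markov property gives

$$p(y,s)=\int_s^\infty\{2\pi(v-s)\}^{-1/2}e^{-y^2/2(v-s)}\nu(dv).\tag{3.1}$$

Thus $q$ is nondecreasing in $|y|$, and $p(B(s),s)$ is a supermartingale. Conditioning on the first zero gives, for $y\ne0$,

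$$q(y,s)=\int_0^\infty|y|(2\pi v^3)^{-1/2}e^{-y^2/2v}q(0,s+v)dv.$$

So $q/|y|$ is nonincreasing in $|y|$, and

$$q(y,s)\le q(z,s)(1+|y|/z),\qquad z>0.\tag{3.2}$$

Suppose $m$ is supported on $J_1\cup\dots\cup J_n$, and let $x_k=\int_{J_k}(2\pi v)^{-1/2}\nu(dv)\asymp\nu(J_k)/L_k$. By (3.1), $\sum_{k\ge j}Q_{jk}x_k\lesssim p(0,\tau_{j-1})\le1$. Therefore

$$\sum x_k=p(0,0),\qquad\sum Q_{jk}x_jx_k\lesssim p(0,0).\tag{3.3}$$

LEMMA 3.1. $\kappa_n(M)\asymp E(1-e^{-A_n/M})$.

PROOF. Take $m=1/(M\delta_k^2)$ on $J_k$, $1\le k\le n$. Then $ML_kx_k\lesssim1$. Substituting a small multiple of this $x$ in (1.1) proves $\gtrsim$.

Conversely, the maximizer in (1.1) satisfies $(Qx)_k+ML_kx_k=1$ whenever $x_k>0$. Hence $\sum x_k=\kappa_n(M)$ and

$$W:=\sum x_kL_k\delta_k^{-2}\ell(J_k)\le A_n/M.$$

We have $EW\asymp\kappa_n(M)$, and the Markov property gives $EW^2\lesssim\sum Q_{jk}x_jx_k\le\kappa_n(M)$. Now use $1-e^{-W}\ge cW-c^2W^2/2$ with $c$ small. ∎

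The next lemma shows that a large value of the functional usually requires a visit to a time from which it can accumulate in a controlled way.

LEMMA 3.2. *For each $\eta\in(0,1/8)$ there is an $\varepsilon_0>0$ with the following property. Let $m$ be as above, let $\mathcal E$ be a Borel set, and put $p_r(s)=1-E_s\exp(-\int_s^rm\,d\ell)$. Call $s$ a seed if, for some $r>s$,*

$$E_s\int_s^r1\{v\notin\mathcal E,\ p_r(v)\le4\eta\}m(v)\ell(dv)>\varepsilon_0.\tag{3.4}$$

*Let $\mathcal B\subset[a,\infty)$ be a finite union of intervals, closed on the left and open on the right, that contains $\mathcal E$ and all seeds $s\ge a$. Then*

$$E\Big[\int_a^\infty m\,d\ell;\ \ell(\mathcal B)=0\Big]\le\eta.$$

PROOF. Put $h_r(s)=P_s\{\ell(\mathcal B\cap[s,r])>0\}$ and

$$\Gamma(R)=\sup_{a\le s\le r\le R}E_s\Big[\int_s^rm\,d\ell;\ \ell(\mathcal B\cap[s,r])=0\Big].$$

Then $\Gamma(a)=0$, and $\Gamma$ is continuous because $m$ is bounded. We show that $\Gamma(R)\le\eta$ implies $\Gamma(R)\le\eta/2$. It follows that $\Gamma\le\eta$ everywhere, and the strong Markov property at the first zero after $a$ gives the lemma.

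Assume $\Gamma(R)\le\eta$, so that

$$p_r(v)\le h_r(v)+\eta\qquad(a\le v\le r\le R).\tag{3.5}$$

Fix $a\le s_0<r\le R$. Let $u(y,v)$ be the probability that $\ell(\mathcal B\cap[v,r])=0$, given $B(v)=y$. It is a limit of functions of the type $q$, so it is nondecreasing in $|y|$ and satisfies (3.2). It is continuous for $y\ne0$. If $s\notin\mathcal B$, it is also continuous as $(y,v)\to(0,s)$ with $v\ge s$.

Under $P_{s_0}$, the process $W_v=1\{\ell(\mathcal B\cap[s_0,v])=0\}u(B(v),v)$ is a martingale. The expectation to be bounded equals $E_{s_0}\int_{s_0}^rWm\,d\ell$. Put $\theta=1-\eta$ and

$$\mathcal F_i=\{v\in[s_0,r)\setminus\mathcal B:\ \theta^{i+1}\le u(0,v)\le\theta^i\},\qquad i\ge0.$$

These sets are closed under decreasing limits.

For $s\in\mathcal F_i$ with $i\ge1$, let $r(s)\in(s,r]$ be the first $v$ at which $u(\eta^{-1}\sqrt{v-s},v)=\theta^{i-1}$. It exists because $u(\cdot,r)=1$. For $v\in\mathcal F_i\cap[s,r(s)]$, the Markov property at $r(s)$ and (3.2) give

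$$\theta^{i+1}\le u(0,v)\le\theta^{i-1}\{1-h_{r(s)}(v)+\eta\}.$$

Thus $h_{r(s)}(v)\le3\eta$, and $p_{r(s)}(v)\le4\eta$ by (3.5). The same holds for $i=0$ with $r(s)=r$. Since $s$ is not a seed,

$$E_s\int_{\mathcal F_i\cap[s,r(s)]}m\,d\ell\le\varepsilon_0.\tag{3.6}$$

Fix $i$. Begin a *round* at the first zero $s\in\mathcal F_i$ of $B$ at which $W_s>0$, end it at $r(s)$, and repeat. For $i=0$ there is at most one round.

For $i\ge1$, each round has conditional probability $\gamma_0=P(|\zeta|\ge1/\eta)$ of ending with $|B|\ge\eta^{-1}\sqrt{r(s)-s}$, where $\zeta$ is standard normal. In that event $W$ has either been absorbed at zero or crossed $[\theta^i,\theta^{i-1}]$ upwards. By Doob's inequality, the expected number of such upcrossings is at most $1/\eta$. So the expected number of rounds is at most $2/(\gamma_0\eta)$. With (3.6),

$$E_{s_0}\int_{s_0}^rWm\,d\ell\le\sum_{i\ge0}\theta^i\frac{2\varepsilon_0}{\gamma_0\eta}=\frac{2\varepsilon_0}{\gamma_0\eta^2}.$$

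Take $\varepsilon_0=\gamma_0\eta^3/4$. ∎

## 4. Finite-sample bounds

The contribution of nearby observations to $Tf_T(X_0)$ is measured by

$$D_\varepsilon=\varepsilon^{-1}\int_{|u|\le1/2}1(|Y_u|\le\varepsilon)du.$$

From now on constants may depend on $F$. We impose the following normalization of the time unit, which is removed in Section 5.

**A4.1** $v_0>0$.

LEMMA 4.1. *Let $0\le j<N$, $M>0$ and $2^{-N-2}\le M\varepsilon\le2^{-N-1}$. Put $m=1/(M\delta_i^2)$ on $J_i$ for $j<i\le N$, and $m=0$ elsewhere. Let $s\in J_j$ if $j\ge1$, and $s=0$ if $j=0$. Define*

$$p^*=1-E_s\exp\Big(-\int m\,d\ell\Big)+\frac1{M\delta_j}.$$

*There is an event $G$, determined by $B$, with these properties.*

(i) $P\{G^c\mid B(v),v\le\tau_j\}\lesssim p^*$.

(ii) *Let $d\le2^{-j-1}$, and let $\mathcal C$ be a box with $P(\mathcal C,|Y_u|\le\varepsilon)\le\Pi\varepsilon/s_j(u)$ for $0<|u|\le d$. Then*

$$P\Big(\mathcal C,\ G,\ \varepsilon^{-1}\int_{|u|\le d}1(|Y_u|\le\varepsilon)du>5M\Big)\lesssim\Pi p^*.$$

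PROOF. Extend $m$ by giving it the value $M$ on $[\tau_N,\tau_N+M^{-2}]$, and let $p,q,\nu$ refer to the extension. Then

$$p(0,\tau_j)\lesssim p^*.\tag{4.1}$$

Indeed, the added interval contributes $\lesssim1/(M\delta_j)$. In formula (3.1) for the original $m$, so does $J_{j+1}$. Beyond $J_{j+1}$ we have $v-\tau_j\asymp v-s$.

Suppose $j<i\le N$ and $\delta_i\le1/M$. By (2.1), $m\ge M/4$ on $[\tau_i,\tau_i+M^{-2})$. Brownian scaling gives $p(y,\tau_i)\ge c_1$ for $|y|\le2/M$, with an absolute $c_1\in(0,1/2)$. Set

$$G=\{p(S_i,\tau_i)<c_1\text{ for }j<i\le N\}.$$

The supermartingale maximal inequality and (4.1) prove (i).

Let $u\in I_i$ with $j<i\le N$, and put $\xi=|S_i-Y_u/u|/\delta_i$. By (2.2), $E\xi^2\lesssim1$. Work on $G\cap\{|Y_u|\le\varepsilon\}$, where $|Y_u/u|\le1/M$. If $\delta_i>1/M$, then $|S_i|\le\delta_i(1+\xi)$. If $\delta_i\le1/M$, then $|S_i|>2/M$, so that $|S_i|\le2\delta_i\xi$ and $M\delta_i\xi>1$. Also $q(S_i,\tau_i)\ge1/2$. In both cases (3.2) gives

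$$1\lesssim(1+\xi)^2q(\delta_i,\tau_i)\min(1,M\delta_i).\tag{4.2}$$

For $v$ in the left half of $J_i$,

$$q(0,v)\ge q(\delta_i,\tau_i)E_v\big[e^{-\ell[v,\tau_i]/(M\delta_i^2)};\ |S_i|\ge\delta_i\big]\gtrsim q(\delta_i,\tau_i)\min(1,M\delta_i).$$

The last step uses scaling and the joint density $\sqrt{2/\pi}\,(x+y)e^{-(x+y)^2/2}$ of $(\ell[0,1],|B(1)|)$. Since $M\nu(J_i)$ is the average of $q(0,\cdot)$ over $J_i$, (4.2) implies $1\lesssim(1+\xi)^2M\nu(J_i)$.

Use this inequality and (2.5) when $i$ is smooth for $j$, and discard $G$ when $i$ is rough. By Lemma 2.1, (3.1) and (4.1),

$$\varepsilon^{-1}\int_{2^{-N-1}<|u|\le d}P(\mathcal C,G,|Y_u|\le\varepsilon)du\lesssim\Pi\Big\{M\sum_{i>j}\nu(J_i)g_{ji}+\frac1{\delta_j}\Big\}\lesssim\Pi Mp^*.$$

The lags $|u|\le2^{-N-1}$ contribute at most $4M$ to the quantity in (ii). Markov's inequality completes the proof. ∎

THEOREM 4.1. *Let* A1.1 *and* A4.1 *hold. For $M\ge1$ and $0<H<1$,*

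$$P(D_H>5M)\lesssim\kappa_{n(H)}(M)+1/M.$$

PROOF. If $MH>1/4$, then $D_H\le4M$. Otherwise choose $N$ with $2^{-N-2}<MH\le2^{-N-1}$, so that $1\le N\le n(H)$. By A4.1, $\|y_u\|\gtrsim s_0(u)$ for $|u|\le1/2$. Apply Lemma 4.1 with $j=0$, $\varepsilon=H$ and $\mathcal C$ the whole space, and then Lemma 3.1. ∎

Call an event *band-limited* if it is determined by the restriction of $Z$ to a bounded interval.

THEOREM 4.2. *Let* A1.1 *and* A4.1 *hold, and let $\gamma>0$. There is a $c=c(F,\gamma)>0$ with the following property. Suppose $P(A_{n(H)}\ge2M)\ge2\gamma$ along a sequence of pairs $(M,H)$ with $M\to\infty$ and $0<H<1$. Then every band-limited event $\Omega_0$ of probability at least $\gamma$ satisfies*

$$\liminf P\Big(\Omega_0,\ \sup_{\varepsilon\ge H}D_\varepsilon\ge cM\Big)\ge c.$$

PROOF. If $\tau_\infty<\infty$, then $B(\tau_\infty)\ne0$ almost surely, so $A_\infty<\infty$. The hypothesis therefore forces $\tau_\infty=v_\infty=\infty$. We shall choose $\beta$ large, $\eta\le\gamma/2$ small and $K$ large, in that order, depending only on $F$ and $\gamma$. An index $k_1$ will depend also on $\Omega_0$.

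*Step 1. Selection of scales.* Let $N$ be the largest integer with $2^{-N-2}/M\ge H$. Put $m=1/(M\delta_k^2)$ on $J_k$ for $k_1\le k\le N$, and $m=0$ elsewhere. The omitted terms of $A_{n(H)}$ have total mean $O(k_1+\log M)$. So eventually $P(\int m\,d\ell\ge1)\ge\gamma$.

Among these $J_k$, let $\mathcal E$ be the union of those with $\delta_k\le K/M$. Let $\mathcal B$ consist of $\mathcal E$ and those $J_k$ that contain a seed. Lemma 3.2, with $a=\tau_{k_1-1}$, gives

$$P\{\ell(\mathcal B)>0\}\ge\gamma/2.\tag{4.3}$$

Put $\mathcal C_k=\{|V_k|\le\delta_k\}$, so that $P(\mathcal C_k)\asymp\delta_k/L_k$. Steps 2–5 show that, for some $c_2=c_2(F,\gamma)>0$,

$$P\Big(\Omega_0,\ \mathcal C_k,\ \sup_{\varepsilon\ge H}D_\varepsilon\ge c_2M\Big)\ge c_2\delta_k/L_k\qquad\text{whenever }J_k\subset\mathcal B.\tag{4.4}$$

*Step 2. The event $\Omega_0$.* For $k\ge k_1$, and under the conditions of (2.8), we claim

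$$P(\Omega_0,\mathcal C_k,|Y_t|\le\varepsilon)\gtrsim\gamma\pi_t.\tag{4.5}$$

Let $\Omega_0$ be determined by $X^0$, the part of $X$ with $|\lambda|\le2^{k_0}$. Use the superscript 1 for the independent remainder. Choose $C_0$ so that, on a part of $\Omega_0$ of probability at least $\gamma/2$, the first two derivatives of $X^0$ are bounded by $C_0$ on $[0,1]$. Fix $k'$ with $v_{k'}-v_{k_0}\ge4C_0^2$, and condition on such an $X^0$.

For $k\ge k'$, translating the Gaussian coordinate $V_{k'}-V_{k_0}$ by $x$ adds $x$ to $V^1_k$ and $x\{1+O(t)\}$ to $Y^1_t/t$. Choose $x$ to make the latter equal to $Y^0_t/t$. Then $x=V^0_k+O(2^{-k})$. Moreover $4^k\delta_k^2\gtrsim\int_{|\lambda|\le2^k}\lambda^4dF\to\infty$. So for $k_1$ large, $|x|\le2C_0$ and $|x-V_k^0|\le\delta_k/2$.

Thus $\mathcal C_k\cap\{|Y_t|\le\varepsilon\}$ contains a translate of $\{|V_k^1|\le\delta_k/2,|Y_t^1|\le\varepsilon\}$ by a vector of Cameron–Martin norm at most 1. By symmetry, the translate keeps at least a fraction $e^{-1/2}$ of the probability. Anderson's inequality [2] implies that adding an independent vector to a centred Gaussian vector cannot raise the probability of a symmetric convex set. Hence (2.8) gives (4.5).

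The same argument without $Y_t$ gives $P(\Omega_0,\mathcal C_k)\gtrsim\gamma\delta_k/L_k$ for all $k\ge k_1$.

*Step 3. The case $\delta_k\le K/M$.* By (2.2) and (2.5), $E(|Y_u|\mid\mathcal C_k)\lesssim2^{-k}K/M$ for $u\in I_k$. Put $\varepsilon=\beta2^{-k}K/M\ge H$. Given $\mathcal C_k$, except with probability $O(1/\beta)$, we have $|Y_u|\le\varepsilon$ on half of $I_k$. Then $D_\varepsilon\ge M/(2\beta K)$. With Step 2, this proves (4.4) in this case.

*Step 4. Weights attached to a seed.* Now let $\delta_k>K/M$, and let $s\in J_k$ satisfy (3.4) for some $r$. We may take $r\le\tau_N$. Let $N'$ be the largest index with $\tau_{N'}\le r$, and put

$$\mathcal U=\{v\in[s,r]\setminus\mathcal E:\ p_r(v)\le4\eta\},\qquad w_j=|\mathcal U\cap J_j|/\delta_j^2\le1.$$

The contribution of $J_j$ to (3.4) is $\lesssim g_{kj}/M$, and it is $\lesssim w_jg_{kj}/M$ if $j\ge k+2$. By Lemma 2.1, the indices rough for $k$, together with $N'$ and $N'+1$, contribute $\lesssim1/(M\delta_k)\le1/K$. Reset their weights to zero, and keep only the best residue class of $j$ modulo 4. If $K\varepsilon_0$ is large enough,

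$$\varepsilon_0M\lesssim\sum_jw_jg_{kj}\lesssim M,\qquad\sum_{i>j}w_ig_{ji}\lesssim M\quad(j\ge k).\tag{4.6}$$

The upper bounds follow from (3.1) applied to $m1_{[0,r]}$, for which $q(0,\cdot)\ge1/2$ on $\mathcal U$.

*Step 5. A truncated second moment.* Put $\varepsilon=2^{-N'-2}/M\ge H$. For $t\in\mathcal T_j$ with $w_j>0$, define

$$\mathcal H_t=\Big\{(2\varepsilon)^{-1}\int_{|u|\le2^{-j-4}}1(|X_{t+u}-X_t|\le2\varepsilon)du>5M\Big\},$$

and let $\mathcal H_0$ be the same event centred at 0. Reflecting time about $t/2$ gives

$$P(\mathcal C_k,|Y_t|\le\varepsilon,\mathcal H_t)=P(\mathcal C',\mathcal H_0),\qquad\mathcal C'=\{|V_k(t)|\le\delta_k,\ |Y_t|\le\varepsilon\},$$

where $V_k(t)=\int e^{\mathrm i\lambda t}z_k\,dZ$. Here $P(\mathcal C')\lesssim\pi_t$ and $\operatorname{Var}\{V_k(t)-V_k\}\lesssim\delta_k^2$. Also $\varepsilon/t\le1/M\le\min(\delta_j,\delta_k)/K$. By (2.2) and (2.5), outside a part of $\mathcal C'$ of probability $\lesssim\pi_t/\beta$, we have

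$$|V_k|\le\beta\delta_k,\qquad|S_k|\le\beta\delta_k,\qquad|S_j|\le\beta\delta_j.$$

Apply Lemma 4.1 with $j$, $N'$, $2\varepsilon$ and a starting time in $\mathcal U\cap J_j$. Then $p^*\le4\eta+1/K$. Given $B$, the variable $Y_t$ has standard deviation at least $b(t)$. So (2.3), (2.4) and part (i) give

$$P(|S_k|\le\beta\delta_k,\ |S_j|\le\beta\delta_j,\ |Y_t|\le\varepsilon,\ G^c)\lesssim\beta^2\pi_tp^*.$$

By (2.7), part (ii) applies to the box $\{|V_k|\le\beta\delta_k,|Y_t|\le\varepsilon\}$ with $d=2^{-j-4}$ and $\Pi\lesssim\beta\pi_t$. Altogether,

$$P(\mathcal C_k,|Y_t|\le\varepsilon,\mathcal H_t)\lesssim\pi_t\{1/\beta+\beta^2(\eta+1/K)\}.$$

Choose $\beta,\eta,K$ so that this is at most half the lower bound in (4.5). Define

$$W_j=\varepsilon^{-1}\int_{\mathcal T_j}1(|Y_t|\le\varepsilon,\mathcal H_t^c)dt,\qquad W=\sum w_jW_j\le D_\varepsilon.$$

By (2.4), (4.5) and (4.6),

$$E[W;\Omega_0,\mathcal C_k]\gtrsim\gamma\varepsilon_0M\delta_k/L_k.$$

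If the integrand of $W_j$ is nonzero at some $t$, the failure of $\mathcal H_t$ forces $W_j\le10M$. If $i>j$ are both retained, then $u\le t/8$ for $u\in\mathcal T_i$ and $t\in\mathcal T_j$. Hence (2.6), (2.7), Lemma 2.1 and (4.6) give

$$E[W^2;\mathcal C_k]\lesssim\frac{\delta_k}{L_k}\sum_jw_jg_{kj}\Big\{M+\sum_{i>j}w_ig_{ji}+\frac1{\delta_j}\Big\}\lesssim M^2\frac{\delta_k}{L_k}.$$

The Paley–Zygmund inequality for $W1_{\Omega_0}$, conditionally on $\mathcal C_k$, proves (4.4).

*Step 6. Conclusion.* Apply (3.3) to a large multiple of $1_{\mathcal B}$. By (4.3) we obtain $x_k\ge0$, vanishing unless $J_k\subset\mathcal B$, with $\sum x_k\ge\gamma/4$ and $\sum Q_{jk}x_jx_k\lesssim1$. Put

$$W'=\sum x_k(L_k/\delta_k)1_{\mathcal C_k}.$$

By (2.2) and (2.5), given $\mathcal C_j\cap\mathcal C_k$, we have $|S_j|\le C\delta_j$ and $|S_k|\le C\delta_k$ with probability at least $1/2$. So (2.3) gives $EW'^2\lesssim1$. By (4.4),

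$$E\Big[W';\ \Omega_0,\ \sup_{\varepsilon\ge H}D_\varepsilon\ge c_2M\Big]\ge c_2\gamma/4.$$

The Cauchy–Schwarz inequality completes the proof. ∎

## 5. Consistency of $f_T$

Replacing $X_t$ by $X_{2^{-a}t}$, for an integer $a\ge0$, replaces $\tau_k$ by $4^{-a}\tau_{k+a}$. In law, it replaces $A_n$ by $2^a(A_{n+a}-A_a)$. By Lemma 3.1 this affects none of the conditions below, so the proofs may assume A4.1.

Let $\alpha(t)$ be the supremum of $|P(E_1E_2)-P(E_1)P(E_2)|$ over events $E_1$ determined by $\{X_s,s\le0\}$ and $E_2$ determined by $\{X_s,s\ge t\}$.

**A5.1** $\alpha(t)\to0$ as $t\to\infty$.

THEOREM 5.1. *Let* A1.1, A1.2 *and* A5.1 *hold. Then $E\int|f_T-f|\to0$ if and only if*

$$\kappa_{n(H)}(T)\to0,\tag{5.1}$$

*or equivalently $A_{n(H)}/T\to0$ in probability. For sufficiency,* A5.1 *can be weakened to $\rho(t)\to0$.*

PROOF. The equivalence is Lemma 3.1. Let $\psi$ vanish outside $[-R,R]$, with $R\ge1$. Write $D_\varepsilon(t)$ for $D_\varepsilon$ centred at time $t$.

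*Sufficiency.* By Theorem 4.1 there are $a_T\to0$ with $P(D_{2RH}>a_TT)\to0$. Form $\tilde f_T$ by deleting from the integral defining $f_T$ all times at which $D_{2RH}(t)>a_TT$. Then $E\int|f_T-\tilde f_T|\to0$, and hence $E\int\tilde f_Tf\to\int f^2$. Separating near and distant pairs of times,

$$E\int\tilde f_T^2\le Ca_T+T^{-2}\iint_{[0,T]^2}\frac{1(|s-t|>1/2)\,ds\,dt}{[4\pi\{1-\rho(s-t)\}]^{1/2}}\to(4\pi)^{-1/2}=\int f^2.$$

Here $\rho\to0$ excludes periodicity, so the integrand is bounded. Thus $E\int(\tilde f_T-f)^2\to0$. Since $\tilde f_T\ge0$ and $\int\tilde f_T\le1$, convergence in $L_1$ follows.

*Necessity.* Suppose $f_T$ is consistent, and fix an integer $d\ge2$. Let $f'$ and $f''$ denote the contributions to $f_T$ of $[0,T/d]$ and $[T/d+\sqrt T,T]$. Put $\xi=f'-Ef'$. At each $x$,

$$E|\xi|\le E|f'+f''-E(f'+f'')|+|\operatorname{Cov}(\operatorname{sgn}\xi,f'')|.$$

Writing $f''=\min(f'',f)+(f''-f)_+$ bounds the covariance by $4\alpha(\sqrt T)f+2E|f_T-f|$. Hence $\int E|\xi|\to0$. So the estimator $d\cdot f'$, based on $[0,T/d]$ with the same bandwidth, is also consistent.

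Suppose (5.1) fails. Apply Theorem 4.2 with $M$ a small multiple of $T$. It gives a $c>0$, independent of $d$, with $P(\sup_{\varepsilon\ge H}D_\varepsilon>cT)\ge c$ along a subsequence.

Let $\mu'=(d/T)\mu_{T/d}$. Let $U$ be the set of $x$ such that $\mu'[x-\varepsilon,x+\varepsilon]>cd\varepsilon$ for some $\varepsilon\ge H$. By stationarity, $E\mu'(U)\ge c-o(1)$. By Vitali's covering lemma, the union of the corresponding intervals $[x-R\varepsilon,x+R\varepsilon]$ has Lebesgue measure $\lesssim R/(cd)$. The estimator $d\cdot f'$ gives this union mass at least $\mu'(U)$. Since $f$ is bounded, this contradicts its consistency when $d$ is large. ∎

COROLLARY 5.1. *Let* A1.1, A1.2 *and* A5.1 *hold. Observe $X$ at the points $t_i\in[0,T]$ of an independent Poisson process of rate $r_T>0$, and put $\hat f_T(x)=(r_TTH)^{-1}\sum_i\psi\{(x-X_{t_i})/H\}$. Then $E\int|\hat f_T-f|\to0$ if and only if $r_TTH\to\infty$ and* (5.1) *holds.*

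PROOF. Given $X$, the mean of $\hat f_T$ is $f_T$ and its variance is at most $Cf_T/(r_TTH)$. This gives sufficiency. Jensen's inequality gives the necessity of (5.1). It also gives $P\{\hat f_T(x)=0\}\ge\exp(-Cr_TTH)$, so $r_TTH\to\infty$ is necessary. ∎

## 6. Local times

THEOREM 6.1. *Under* A1.1 *the following are equivalent:*

(i) *$X$ has a local time;*

(ii) *$\sup_n\kappa_n(M)\to0$ as $M\to\infty$;*

(iii) *$A_\infty<\infty$ almost surely.*

*If they fail, every $\mu_T$ is almost surely singular.*

PROOF. Lemma 3.1 shows that (ii) and (iii) are equivalent. By stationarity it is enough to consider $\mu=\mu_{1/2}$.

Assume (ii). By Theorem 4.1, the variables $\varepsilon^{-1}\mu[X_t-\varepsilon,X_t+\varepsilon]\le D_\varepsilon(t)$ are tight as $\varepsilon\to0$, for each $t\in[0,1/2]$. So they tend to infinity with probability zero. But $\varepsilon^{-1}\mu[x-\varepsilon,x+\varepsilon]\to\infty$ almost everywhere with respect to the singular part of $\mu$. By Fubini's theorem, that part vanishes almost surely.

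Assume (iii) fails, and suppose that $\Omega_1=\{\sup_{\varepsilon>0}D_\varepsilon<\infty\}$ has positive probability. Choose $\gamma>0$ with $P(\Omega_1)\ge2\gamma$ and $P(A_\infty=\infty)>2\gamma$. For every $M$ there is an $H$ with $P(A_{n(H)}\ge2M)\ge2\gamma$. Take $c$ from Theorem 4.2, and then a band-limited $\Omega_0$ with $P(\Omega_0\triangle\Omega_1)<\min(\gamma,c/2)$. That theorem gives $P(\Omega_0\setminus\Omega_1)\ge c$, a contradiction.

Hence $\limsup_{\varepsilon\to0}D_\varepsilon=\infty$ almost surely. By Fubini's theorem, $\mu$ is carried by the points at which the occupation measure of $[-1,1]$ has infinite upper density. These points form a Lebesgue null set. ∎

Berman's condition is equivalent to $\sum_{k\ge1}1/L_k<\infty$, by Lemma 2.1 and the bound $\|y_u\|\lesssim|u|L_k$ on $I_k$. It therefore asks that $A_\infty$ have finite *mean*, whereas a local time requires only that $A_\infty$ be finite. For regular spectra the criterion simplifies.

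COROLLARY 6.1. *Let* A1.1 *hold, and let $(\delta_k)_{k\ge1}$ be within constant factors of a monotone sequence. Then $X$ has a local time if and only if it is mean-square differentiable or satisfies Berman's condition.*

PROOF. Differentiability means $\tau_\infty<\infty$, so either condition implies (iii). Suppose neither holds. If $\delta_k$ is bounded, then $A_\infty\gtrsim\ell[\tau_0,\infty)=\infty$. Otherwise $\delta_k^{-2}$ is nonincreasing up to constant factors, and the Markov property gives $EA_n^2\lesssim EA_n(1+EA_n)$. Since $EA_n\to\infty$, the Paley–Zygmund inequality gives $P(A_\infty=\infty)>0$. ∎

For example, let the spectral density be $\asymp|\lambda|^{-3}(\log|\lambda|)^a$ at infinity. Then $\delta_k^2\asymp k^a$, and a local time exists exactly when $|a|>1$.

The Whittle–Matérn spectral density, proportional to $(1+\lambda^2)^{-3/2}$, has $a=0$ and gives a strong mixing process (see [12]). Here $A_n\asymp\ell[\tau_0,\tau_n)$ and $\tau_n\asymp n$. By Theorem 5.1, $f_T$ is $L_1$-consistent exactly when $\log(1/H)=o(T^2)$.

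Corollary 6.1 fails without its regularity assumption. Give $F$ atoms at $\pm2^{k_i}$ of mass proportional to $4^{i-k_i}$, where $k_i=4^i$ and $i\ge1$. Then $\delta_k^2\asymp\sum_i4^{i-|k-k_i|}$, so $\tau_\infty=\infty$ and $\sum1/L_k=\infty$. Nevertheless

$$E\sum_k\min\{1,\delta_k^{-2}\ell(J_k)\}\lesssim\sum_k\frac{\min(1,\delta_k)}{L_k}\lesssim\sum_ii2^{-i}<\infty.$$

This process has a local time, although it satisfies neither classical condition.
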